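\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Iso}{\operatorname{Iso}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Almost Global Distance-Based Flocking in the Plane by Design of the Sensing Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Apart from a few special cases, the gradient law of distance-based formation control is known to reach the desired formation only from nearby initial conditions. We show that, in the plane, the choice of sensing graph alone can remove this restriction. For any compact shape not contained in a line and any sufficiently large team spread over it, we construct a graph on which the gradient law with equal gains converges to the desired formation, up to isometry, from almost every initial condition. Convergence is exponential from every state whose squared distance error per agent is below a threshold. The maximum degree, the threshold, and the rate are independent of the team size. For an arbitrary noncollinear formation of $n\geq4$ agents, $3n-6$ edges and two gain values suffice for almost global convergence. On these graphs, the unicycle flocking controller of Khaledyan, Liu, and de Queiroz converges almost globally. So does their target interception controller, provided an observer gain is large relative to the leader's initial distance to the target. The graphs are not minimally rigid and contain edges comparable in length to the formation diameter.
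\end{abstract}

\section{Introduction}

A team of mobile robots can hold a geometric pattern by regulating the distances between selected pairs of its members. The standard method is the gradient law of \cite{Krick}, in which each agent descends a sum of squared errors in the squared distances to its neighbors. This law needs no memory, communication, or compass. It is also the building block of controllers for flocking, where the formation translates with a prescribed velocity, and for target interception, where it surrounds a moving target.

Khaledyan, Liu, and de Queiroz \cite{KLQ} solved these two problems for unicycles by combining the gradient law with a heading loop and variable structure observers in the style of \cite{CaoRen}. Their theorems assume a minimally rigid graph, sufficiently small initial distance errors, and an initial formation that is closer to the desired one than to any ambiguous one. Their experiment, on the other hand, starts from randomly selected positions. The local hypotheses are inherited from the gradient law, whose general convergence theory remains local \cite{TZS}.

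Nonlocal results for the planar gradient law concern special formations, such as triangles \cite{Dorfler} and rectangles \cite{Dasgupta}. For triangulated graphs and a related class of potentials, almost all solutions attain the prescribed edge lengths \cite{Chen}, but these lengths admit exponentially many shapes. Neither extreme of edge density helps in general. A generic minimally rigid framework with four or more agents has a noncongruent realization \cite{Hendrickson}, which is a global minimum of the potential. On the complete graph, the potential can have spurious local minima \cite{Song,CMRB}.

Global guarantees have therefore been sought by changing the controller. Signed areas were added to the potential in \cite{Area}. Virtual coordinates were used on complete graphs in \cite{Park,CMRB}. Linear laws with specially designed matrix gains were studied in \cite{Fathian}. The recent almost global design of \cite{ZWG} works on any connected graph, with neighbors exchanging scalar information.

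In this paper, we leave the controller as it is and design the graph. We fix a compact planar shape that is not contained in a line, and consider large teams spread over it in the sense of Section \ref{sec:problem}. Our main result, Theorem \ref{thm:main}, gives a graph of bounded degree on which every undesired equilibrium is a strict saddle. Moreover, a gradient dominance inequality holds whenever the squared distance error per agent is below a threshold. All constants are independent of the team size. To our knowledge, this is the first construction that makes the unmodified planar gradient law converge almost globally to a prescribed formation for general shapes and arbitrarily large teams. Theorem \ref{thm:gains} covers every noncollinear formation of four or more agents, at the price of two gain values and unbounded degree. Theorems \ref{thm:flock} and \ref{thm:target} then remove both hypotheses of \cite{KLQ} on the initial formation, up to a set of measure zero.

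The graph has a core of three or four clusters, located by a triangle of maximum area. Every other agent is attached to the core by three edges. The key mechanism is that a very short edge acts as a quartic spring, so an expander of short edges offsets the nonconvexity of the long ones, even when some agents are far from their places. Several ingredients are borrowed. The three-anchor inequality is a form of the source localization criterion of \cite{Fidan}. Expanders were used to bound the linearized stiffness of frameworks in \cite{LNPR}. Testing the gradient against the error vector and avoiding strict saddles are standard in nonconvex optimization \cite{Candes,Lee}.

\section{Background Material}

Let $G=(V,E)$ be an undirected graph with $V=\{1,\ldots,n\}$ and neighbor sets $\mathcal N_i$. Sums over $E$ count each edge once. A framework is a pair $F=(G,p)$ with $p=[p_1,\ldots,p_n]\in\R^{2n}$. We write $p_{ij}=p_i-p_j$, and likewise for other stacked vectors. The set $\Iso(F)$ consists of the images of $p$ under the isometries of the plane, reflections included. The rigidity matrix is defined by $R(p)h=[p_{ij}^\top h_{ij}]_{(i,j)\in E}$. For a complete graph on noncollinear points, its kernel consists exactly of the infinitesimal translations and rotations. A \textit{strict saddle} is a critical point at which the Hessian has a negative eigenvalue.

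We call a simple $D$-regular graph an \textit{expander} if its adjacency matrix has norm at most $D/2$ on vectors of zero mean. Since $2\sqrt{D-1}<D/2$ for $D\geq16$, Friedman's theorem on random regular graphs has the following consequence.

\begin{theorem}\label{thm:friedman}
\cite{Friedman} For each even $D\geq16$ and all sufficiently large $m$, there is a $D$-regular expander on $m$ nodes.
\end{theorem}

The second estimate below is an instance of the extrapolation argument of \cite{Matousek}. A bar denotes the mean over the nodes.

\begin{lemma}\label{lem:exp}
On a $D$-regular expander with $m$ nodes, all scalars $u_i,w_i$ and vectors $e_i\in\R^2$ satisfy
\begin{multline}\label{E1}
\sum_i\sum_{j\in\mathcal N_i}(u_i-w_j)^2\geq Dm(\bar u-\bar w)^2\\
+\frac D2\sum_i\left[(u_i-\bar u)^2+(w_i-\bar w)^2\right],
\end{multline}
\begin{equation}\label{E2}
\sum_{(i,j)\in E}\|e_{ij}\|^4\geq\frac D{36}\sum_i\|e_i-\bar e\|^4 .
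\end{equation}
\end{lemma}

\begin{IEEEproof}
For (\ref{E1}), separate the means, expand the square, and bound the cross term by the norm of the adjacency matrix. Taking $w=u$ shows that the variance of $u$ is at most the edge average of $(u_i-u_j)^2$.

Let $r_i=\|e_i-\bar e\|$, let $Y$ be the mean of $r_i^4$, and let $X$ be the edge average of $\|e_{ij}\|^4$. The variance bound for the two coordinates of $e$ shows that the mean of $r_i^2$ is at most $\sqrt X$. Since $|r_i^2-r_j^2|\leq\|e_{ij}\|(r_i+r_j)$, the same bound and the Cauchy--Schwarz inequality show that the variance of $r_i^2$ is at most $4\sqrt{XY}$. Hence $Y\leq X+4\sqrt{XY}\leq9X+Y/2$, which gives (\ref{E2}).
\end{IEEEproof}

\begin{theorem}\label{thm:loj}
\cite{Loj} Let $\Phi$ be a polynomial, $\mathcal K$ a compact set, and $\Phi_\infty\in\R$. There are $\vartheta\in[1/2,1)$ and $C>0$ such that $|\Phi(x)-\Phi_\infty|^\vartheta\leq C\|\nabla\Phi(x)\|$ for all $x\in\mathcal K$ with $\Phi(x)$ sufficiently close to $\Phi_\infty$.
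\end{theorem}

Finally, we recall the observer used in \cite{KLQ}. The signum function acts componentwise.

\begin{lemma}\label{lem:obs}
\cite{CaoRen,KLQ} Let $G$ be connected, let $b\in\{0,1\}^n$ be nonzero, and let $r(t)\in\R^2$ be continuously differentiable with $\|\dot r\|\leq\gamma<\alpha$. For each initial condition,
\begin{equation}\label{obs}
\dot{\hat r}_i=-\alpha\sgn\Big(\sum_{j\in\mathcal N_i}(\hat r_i-\hat r_j)+b_i(\hat r_i-r)\Big)
\end{equation}
has a unique Filippov solution. It is Lipschitz, and $\hat r_i=r$ for all $i$ after a finite time.
\end{lemma}

\begin{IEEEproof}
With $L$ the graph Laplacian, $M=(L+\operatorname{diag}b)\otimes I_2$ is positive definite. For $\tilde r_i=\hat r_i-r$ and $W=\frac12\tilde r^\top M\tilde r$, we have almost everywhere
\[
\dot W\leq-(\alpha-\gamma)\|M\tilde r\|_1\leq-(\alpha-\gamma)\sqrt{2\lambda_{\min}(M)W}.
\]
Uniqueness holds because the monotonicity of $\sgn$ makes the distance between two solutions nonincreasing in the norm defined by $M$.
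\end{IEEEproof}

\section{System Model}

Agent $i$ has position $p_i\in\R^2$, heading $\theta_i$, and inputs $v_i,\omega_i$:
\begin{equation}
\dot p_i=v_i[\cos\theta_i,\ \sin\theta_i]^\top,\qquad\dot\theta_i=\omega_i .
\end{equation}
Given a locally Lipschitz velocity command $u_i(t)\neq0$, let $\theta_{id}$ be a continuous branch of its polar angle, chosen so that $\tilde\theta_i=\theta_i-\theta_{id}$ starts in $(-\pi,\pi]$. The input transformation of \cite{KLQ} is
\begin{equation}\label{inputs}
v_i=\|u_i\|\cos\tilde\theta_i,\qquad\omega_i=-c_i\tilde\theta_i+\dot\theta_{id},
\end{equation}
with $c_i>0$. It yields
\begin{equation}\label{reduced}
\dot p_i=B(\tilde\theta_i)u_i,\qquad\tilde\theta_i(t)=\tilde\theta_i(0)e^{-c_it},
\end{equation}
where $B(\theta)$ is $\cos\theta$ times the rotation by $\theta$. Note that
\begin{equation}\label{B}
\|B(\theta)\|\leq1,\quad y^\top B(\theta)y\geq0,\quad\|B(\theta)-I_2\|=|\sin\theta|.
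\end{equation}
Conversely, a solution of (\ref{reduced}) along which no $u_i$ vanishes defines a solution of the unicycle system under (\ref{inputs}).

\section{Problem Statement}\label{sec:problem}

Let $p^*$ be the desired configuration of $n\geq4$ distinct points, let $d_{ij}=\|p^*_{ij}\|$, and let $F^*=(G,p^*)$. As in \cite{KLQ}, neighbors in $G$ sense their relative positions and headings and can communicate. The distance errors and the potential are
\begin{equation}
z_{ij}=\|p_{ij}\|^2-d_{ij}^2,\qquad\Phi(p)=\frac14\sum_{(i,j)\in E}z_{ij}^2=\frac14\|z\|^2 .
\end{equation}
Then $\nabla\Phi=R^\top z$, and for every $h\in\R^{2n}$,
\begin{align}
h^\top\nabla\Phi&=\sum_{(i,j)\in E}z_{ij}p_{ij}^\top h_{ij},\label{grad}\\
h^\top\nabla^2\Phi\,h&=\sum_{(i,j)\in E}\left[2(p_{ij}^\top h_{ij})^2+z_{ij}\|h_{ij}\|^2\right].\label{hess}
\end{align}
The gradient law with gain $k_a>0$ is
\begin{equation}\label{law}
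\dot p_i=-k_ag_i(p),\qquad g_i(p)=\sum_{j\in\mathcal N_i}z_{ij}p_{ij}.
\end{equation}

A \textit{shape} is a compact set $S\subset\R^2$ that is not contained in a line. We say that $p^*$ is a \textit{$(\rho,\beta)$-sample} of $S$ if the following hold.
\begin{enumerate}
\item[S1.] Every $p_i^*$ is within distance $\rho$ of $\conv S$.
\item[S2.] Every point of $S$ has at least $\beta n$ of the $p_i^*$ within distance $\rho$.
\end{enumerate}
For any fixed $\rho>0$, regular $n$-gons inscribed in a circle $S$ satisfy S1 and S2 for some $\beta>0$ and all large $n$, with or without an agent at the center. So do increasingly fine lattices filling a polygon and, almost surely, independent samples from any distribution with support $S$.

We wish to choose $G$ so that the following objectives are met from almost every initial state.

\textit{Flocking Problem:} The flocking velocity $v_0(t)$ is bounded and continuously differentiable, with $\|\dot v_0\|\leq\gamma_0$. It is known to a nonempty set $V_0$ of agents. We require
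\begin{equation}\label{obj}
\dist(p,\Iso(F^*))\to0,\qquad\dot p_i-v_0\to0\quad\text{for all }i.
\end{equation}

\textit{Target Interception Problem:} A target at $p_T$ has a continuously differentiable velocity $v_T$, with $\|v_T\|\leq\bar v$ and $\|\dot v_T\|\leq\gamma_T$. Only the leader, agent $n$, measures $v_T$ and $e_T=p_T-p_n$. The point $p_n^*$ is interior to $\conv\{p_1^*,\ldots,p_{n-1}^*\}$. We require $\dist(p,\Iso(F^*))\to0$ and
\begin{equation}\label{objT}
p_T(t)\in\conv\{p_1(t),\ldots,p_{n-1}(t)\}\quad\text{for all large }t.
\end{equation}

\section{Sensing Graph Design}

We begin with the position error $e=p-p^*$. By (\ref{grad}),
\begin{equation}\label{work}
e^\top\nabla\Phi(p)=\sum_{(i,j)\in E}f(p^*_{ij},e_{ij}),
\end{equation}
where
\[
f(q,y)=2(q^\top y)^2+3(q^\top y)\|y\|^2+\|y\|^4 .
\]
Completing the square in two ways gives
\begin{align}
f(q,y)&\geq(q^\top y)^2-\tfrac54\|y\|^4,\label{long}\\
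f(q,y)&\geq\tfrac12\|y\|^4-\tfrac52(q^\top y)^2.\label{short}
\end{align}
Thus a long edge supplies a quadratic term at a quartic cost, while a short edge supplies a quartic term at a small quadratic cost. We set $\psi(y)=\|y\|^2+\|y\|^4$.

Before presenting the graph, we state two lemmas. The first selects the \textit{corners} of the shape.

\begin{lemma}\label{lem:corners}
Every shape $S$ contains the vertices $s_1,\ldots,s_k$ of a nondegenerate triangle ($k=3$) or parallelogram ($k=4$) with the following property. There are $\kappa,\rho_0,C_0>0$ such that each $x$ within distance $\rho_0$ of $\conv S$ has a triple of indices $I(x)$ for which
\begin{equation}\label{three}
\sum_{a\in I(x)}f(x-s_a',y-y_a)\geq\kappa\psi(y)-C_0\sum_{a\in I(x)}\psi(y_a)
\end{equation}
for all $y,y_a\in\R^2$ and all $s_a'$ with $\|s_a'-s_a\|\leq\rho_0$.
\end{lemma}

\begin{IEEEproof}
Let $s_1,s_2,s_3\in S$ span a triangle of maximum area, and let $\mu(x)\in\R^3$ be the barycentric coordinates of $x$. Since $|\mu_a|$ is a ratio of areas, $|\mu_a|\leq1$ on $S$. By strict convexity, $\|\mu\|^2<3$ on $\conv S$, except at points of $S$ whose coordinates are a permutation of $(1,1,-1)$. There is at most one such point, because $(1,1,-1)$, $(1,-1,1)$, and $(0,1,0)$ span twice the maximum area. If it exists, call it $s_4$. It completes a parallelogram, and it has $\|\mu\|^2=1$ relative to any triple of corners containing it.

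By compactness, there is $\chi<3$ such that every $x$ in a compact neighborhood of $\conv S$ has $\|\mu\|^2\leq\chi$ relative to some triple $I(x)$. For $a\in I(x)$, put $t_a=(x-s_a)^\top y$. Since $\sum_a\mu_at_a=0$ and $\sum_a\mu_a=1$,
\[
\Big|\sum_at_a\Big|=\Big|\sum_a\Big(1-\frac{\mu_a}{\|\mu\|^2}\Big)t_a\Big|\leq\sqrt{3-1/\chi}\,\|t\|.
\]
It follows that
\[
\sum_af(x-s_a,y)\geq2\|t\|^2-3\sqrt{3-1/\chi}\,\|t\|\|y\|^2+3\|y\|^4 .
\]
The right side is a positive definite form in $(\|t\|,\|y\|^2)$, because $9(3-1/\chi)<24$. Also, $\|t\|$ is at least a positive constant times $\|y\|$, because $t_a-t_b=(s_b-s_a)^\top y$. The sum is therefore at least $3\kappa\psi(y)$ for some $\kappa>0$ independent of $x$.

Replacing $s_a$ by $s_a'$ changes the sum by at most $\kappa\psi(y)$ if $\rho_0$ is small. Replacing $y$ by $y-y_a$ then adds terms bounded by constant multiples of $\|y\|^i\|y_a\|^j$, with $j\geq1$ and $2\leq i+j\leq4$. By Young's inequality, they total at most $\kappa\psi(y)+C_0\sum_a\psi(y_a)$.
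\end{IEEEproof}

The second lemma concerns the complete graph on the corners. The triangle and rectangle cases are known \cite{Dorfler,Dasgupta}. For $x\in\R^{2k}$, let
\[
\zeta_{ab}(x)=\|x_{ab}\|^2-\|s_{ab}\|^2,\qquad U(x)=\frac14\sum_{a<b}\zeta_{ab}^2 .
\]

\begin{lemma}\label{lem:core}
Every critical point of $U$ with $U>0$ is a strict saddle.
\end{lemma}

\begin{IEEEproof}
Let $Z$ be the $k\times k$ Laplacian with weights $\zeta_{ab}$. At a critical point, $Z$ annihilates the vector of ones and both coordinate vectors of $x$. Hence $\sum_{a<b}\zeta_{ab}\|x_{ab}\|^2=0$ and $\sum_{a<b}\zeta_{ab}\|s_{ab}\|^2=-4U<0$. So $\nu^\top Z\nu<0$ for some $\nu\in\R^k$. If the $x_a$ lie on a line with unit normal $w$, the form (\ref{hess}) in the direction $h_a=\nu_aw$ equals $\nu^\top Z\nu<0$.

Otherwise, the kernel of $Z$ has dimension at least three. Then $k=4$ and $Z=-\nu\nu^\top$ for some $\nu\neq0$, with
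\[
\textstyle\sum_a\nu_a=0,\qquad\sum_a\nu_ax_a=0,\qquad\zeta_{ab}=\nu_a\nu_b\ \ (a\neq b).
\]
Number the corners cyclically and let $\sigma=(1,-1,1,-1)$, so that $\sum_a\sigma_as_a=0$. Put $w=\sum_a\sigma_ax_a$. For $\mu\in\R^4$ with zero sum, evaluating $\sum_{a,b}\sigma_a\mu_b\zeta_{ab}$ in two ways gives
\begin{equation}\label{ident}
2w^\top\sum_a\mu_ax_a=\sum_a\sigma_a\mu_a\nu_a^2-(\sigma^\top\nu)(\mu^\top\nu).
\end{equation}
For $\mu=\nu$, using $\nu_2+\nu_4=-(\nu_1+\nu_3)$, this becomes
\[
(\nu_1+\nu_3)\left(\|\nu\|^2+\nu_1\nu_3+\nu_2\nu_4\right)=0 .
\]
The second factor is positive, so $\nu_3=-\nu_1$, $\nu_4=-\nu_2$, and $\sigma^\top\nu=0$.

Now (\ref{ident}) gives $w^\top x_{13}=w^\top x_{24}=0$ and, for $\mu=\sigma$, $2\|w\|^2=\|\nu\|^2$. On each of the four sides we thus have $w^\top x_{ab}=\pm\|w\|^2/2$, and the sum of $(\nu_a-\nu_b)^2$ over the sides is $4\|w\|^2$. In the direction $h_a=\nu_aw$, the form (\ref{hess}) equals
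\[
2\|w\|^6-\|w\|^2\|\nu\|^4=-2\|w\|^6<0 .
\]
\end{IEEEproof}

We now construct the graph. Let $p^*$ be a $(\rho,\beta)$-sample of $S$, with $\rho\leq\rho_0$ less than half the smallest distance between corners. Put $m=\lceil\beta n\rceil$ and $\ell=\lceil1/\beta\rceil$. For each corner $s_a$, choose a \textit{cluster} $A_a$ of $m$ agents whose desired positions are within $\rho$ of $s_a$, and label its members $1,\ldots,m$. The clusters form the \textit{core}. Given an integer $K\geq1$ and an even $D\geq16$, use three kinds of edges.
\begin{itemize}
\item \textit{Short edges:} each cluster carries a $KD$-regular expander.
\item \textit{Long edges:} two agents in different clusters are joined if their labels are adjacent in a fixed $D$-regular expander.
\item \textit{Outer edges:} each agent $i$ outside the core is joined to one member of $A_a$ for each $a\in I(p_i^*)$. Members are used in rotation, so each receives at most $\ell$ such edges.
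\end{itemize}
This graph is connected, and its degrees lie between $3$ and $\Delta=(K+3)D+\ell$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every shape $S$ there is $\rho>0$ such that, for every $\beta\in(0,1]$, there are $K,D,n_0$ and $\delta,\lambda>0$ with the following property. If $p^*$ is a $(\rho,\beta)$-sample of $S$ with $n\geq n_0$, then on the above graph:
\begin{enumerate}
\item[(i)] At every critical point of $\Phi$ outside $\Iso(F^*)$, the Hessian has an eigenvalue at most $-\lambda$.
\item[(ii)] Every $p\in\R^{2n}$ with $\|z\|^2\leq\delta n$ satisfies
\[
\|R^\top z\|^2\geq\lambda\|z\|^2,\quad\|z\|^2\geq\lambda\dist(p,\Iso(F^*))^2 .
\]
\end{enumerate}
In particular, $\Delta$, $\delta$, and $\lambda$ do not depend on $n$.
\end{theorem}

\begin{IEEEproof}
The symbols $C,C_1,C_2,\kappa_0,\kappa_1$ denote positive constants that depend only on $S$, and $C$ may change from line to line. We will fix parameters in the order $\varepsilon,\eta,K,\rho,D,\delta$, with the first four depending only on $S$. We always require $K\rho^4\leq1$, $\rho\leq\varepsilon/2$, and $D\geq\ell$. Theorem \ref{thm:friedman} then determines $n_0$.

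Let $\bar p_a$ be the mean of $p_i$ over $A_a$, and let $\bar p=[\bar p_1,\ldots,\bar p_k]$. We say that $p$ is \textit{coarsely correct} if $\bar p$ is within distance $\varepsilon$ of an isometric copy of $[s_1,\ldots,s_k]$. This places no bound on the error of any individual agent.

\textit{Step 1: coarsely correct configurations.} Let $p$ be coarsely correct. Apply to $p$ an isometry that minimizes $\|\bar p-\bar p^*\|$, which does not affect the quantities in the theorem. We claim that $e=p-p^*$ then satisfies
\begin{equation}\label{key}
e^\top\nabla\Phi(p)\geq\kappa\Psi,\qquad\Psi=\sum_{i\in V}\psi(e_i).
\end{equation}

We have $\|\bar e\|\leq\varepsilon+2\rho\leq2\varepsilon$. By minimality, $\bar e$ is orthogonal to the infinitesimal translations and rotations of $\bar p^*$. Put $q_{ab}=\bar p_a^*-\bar p_b^*$. The corners are not collinear, so for small $\rho$,
\[
\sum_{a<b}(q_{ab}^\top\bar e_{ab})^2\geq\kappa_0\|\bar e\|^2,\qquad\sum_{b\neq a}(q_{ab}^\top y)^2\geq\kappa_0\|y\|^2,
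\]
the latter for every $a$ and every $y\in\R^2$. Define
\[
N_r=\sum_a\sum_{i\in A_a}\|e_i\|^r,\qquad N_r^\circ=\sum_a\sum_{i\in A_a}\|e_i-\bar e_a\|^r,
\]
so that $N_2=m\|\bar e\|^2+N_2^\circ$.

Apply (\ref{E1}) to each pair of clusters, with the scalars $q_{ab}^\top e_i$. The sum of $(q_{ab}^\top e_{ij})^2$ over all long edges is then at least $\kappa_0DN_2/2$. On a long edge from $A_a$ to $A_b$ we have $\|p_{ij}^*-q_{ab}\|\leq4\rho$, and so
\[
(p_{ij}^{*\top}e_{ij})^2\geq\tfrac12(q_{ab}^\top e_{ij})^2-16\rho^2\|e_{ij}\|^2 .
\]
On a short edge, $\|p^*_{ij}\|\leq2\rho$. We use (\ref{long}) on the long edges, and (\ref{short}) with (\ref{E2}) on the short edges. Each core agent has at most $3D$ long edges and $KD$ short edges, so their total contribution to (\ref{work}) is at least
\begin{equation}\label{coresum}
D\Big[\kappa_1N_2-C_1K\rho^2N_2-C_1N_4+\frac K{72}N_4^\circ\Big].
\end{equation}
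Furthermore,
\[
N_4\leq8N_4^\circ+8m\sum_a\|\bar e_a\|^4\leq8N_4^\circ+32\varepsilon^2N_2 .
\]
Fix $\varepsilon$ with $32(C_1+1)\varepsilon^2\leq\kappa_1/4$, and require
\[
K\geq576(C_1+1),\qquad C_1K\rho^2\leq\kappa_1/4 .
\]
Then (\ref{coresum}) is at least $D(\kappa_1N_2/2+N_4)$.

By (\ref{three}), the outer edges contribute at least
\[
\kappa\sum_{i\notin\text{core}}\psi(e_i)-C_0\ell(N_2+N_4).
\]
Requiring $D\min\{\kappa_1/2,1\}\geq\kappa+C_0\ell$ proves (\ref{key}).

\textit{Step 2: the cluster means.} For arbitrary $p$, define
\[
\mathcal E=\frac{\|z\|^2}{Dm},\qquad Y=\frac1m\sum_a\sum_{i\in A_a}\|p_i-\bar p_a\|^4 .
\]
On a short edge, $\|p_{ij}\|^4\leq2z_{ij}^2+32\rho^4$. Hence (\ref{E2}) gives
\begin{equation}\label{spread}
Y\leq C(\mathcal E/K+\rho^4).
\end{equation}
On the $Dm$ long edges from $A_a$ to $A_b$, write $p_{ij}=\bar p_{ab}+\xi_{ij}$. By regularity, $\xi_{ij}$ has average zero and $\|\xi_{ij}\|^4$ has average at most $8Y$. Also, $|d_{ij}^2-\|s_{ab}\|^2|\leq C\rho$. Averaging $z_{ij}$ over these edges and using (\ref{spread}), we obtain
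\begin{equation}\label{zeta}
|\zeta_{ab}(\bar p)|\leq C(\sqrt{\mathcal E}+\rho).
\end{equation}

At a critical point of $\Phi$, (\ref{grad}) with $h=p$ gives $\|z\|^2=-\sum_Ez_{ij}d_{ij}^2$. By the Cauchy--Schwarz inequality,
\[
\|z\|^2\leq\sum_Ed_{ij}^4\leq C(KDm\rho^4+Dm+\ell m).
\]
Thus $\mathcal E\leq C_2$ at every critical point.

By (\ref{zeta}), the condition $\mathcal E\leq C_2$ confines $\bar p$, modulo translations, to a compact set that depends only on $S$. Compactness and Lemma \ref{lem:core} now provide $\eta>0$ with the following property. If $\mathcal E\leq C_2$ and $p$ is not coarsely correct, then
\begin{equation}\label{alt1}
\max_{a<b}|\zeta_{ab}(\bar p)|>\eta,
\end{equation}
and in addition
\begin{equation}\label{alt2}
\|\nabla U(\bar p)\|>\eta\quad\text{or}\quad\lambda_{\min}(\nabla^2U(\bar p))<-\eta .
\end{equation}

\textit{Step 3: proof of (i).} Let $p\notin\Iso(F^*)$ be a critical point. It is not coarsely correct, since (\ref{key}) would force $e=0$. So (\ref{alt2}) holds, and $Y\leq C/K$ by (\ref{spread}).

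Given a unit vector $\bar h\in\R^{2k}$, set $h_i=\bar h_a$ on $A_a$ and $h_i=0$ outside the core. Then $\|h\|^2=m$. We estimate (\ref{grad}) and (\ref{hess}) by edge type.

Short edges contribute zero. The term of a long edge differs from the corresponding term for $U$ at $\bar p$ by at most $C(\rho+\|\xi_{ij}\|+\|\xi_{ij}\|^3)$, whose average is at most $CK^{-1/4}$. The term of an outer edge is at most $C(1+|z_{ij}|^{3/2})$ in absolute value. There are at most $3\ell m$ outer edges, and $\|z\|^2\leq C_2Dm$. By H\"older's inequality, their total is at most $CDm(\ell/D)^{1/4}$. Consequently, both
\[
\Big|\frac{h^\top\nabla\Phi(p)}{Dm}-\bar h^\top\nabla U(\bar p)\Big|
\]
and
\[
\Big|\frac{h^\top\nabla^2\Phi(p)h}{Dm}-\bar h^\top\nabla^2U(\bar p)\bar h\Big|
\]
are at most $C(K^{-1/4}+(\ell/D)^{1/4})$. We require $K$ and $D/\ell$ to be so large that this is at most $\eta/2$.

Since $\nabla\Phi(p)=0$, we get $\|\nabla U(\bar p)\|\leq\eta/2$. The second alternative in (\ref{alt2}) must therefore hold. Taking $\bar h$ to be the corresponding eigenvector gives
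\[
h^\top\nabla^2\Phi(p)h\leq-\tfrac12D\eta\|h\|^2 .
\]

\textit{Step 4: proof of (ii).} If $\|z\|^2\leq\delta n$, then $\mathcal E\leq\delta$, because $n\leq\ell m\leq Dm$. Take $\rho$ and $\delta\leq C_2$ so small that the right side of (\ref{zeta}) is at most $\eta$. By (\ref{alt1}), $p$ is coarsely correct, so we may use (\ref{key}).

Both $z_{ij}^2$ and $(p_{ij}^\top e_{ij})^2$ are at most $C\psi(e_{ij})$. Hence
\begin{equation}\label{upper}
\|z\|^2\leq C\Delta\Psi,\qquad\|R(p)e\|^2\leq C\Delta\Psi .
\end{equation}
Since $\|e\|^2\leq\Psi$, (\ref{key}) gives
\[
\|R^\top z\|^2\geq\kappa^2\Psi\geq\frac{\kappa^2}{C\Delta}\|z\|^2 .
\]
It also gives $\kappa\Psi\leq\|z\|\|R(p)e\|$, whence $\|z\|^2\geq\kappa^2\|e\|^2/(C\Delta)$. The theorem follows with $\lambda=\min\{D\eta/2,\ \kappa^2/(C\Delta)\}$.
\end{IEEEproof}

If a few edges may have a larger gain, the clusters are unnecessary. We treat an edge with integer gain $D$ as $D$ parallel edges in $z$, $R$, $\Phi$, and $g_i$.

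\begin{theorem}\label{thm:gains}
Let $p^*$ be any noncollinear configuration of $n\geq4$ distinct points. There is a graph with $3n-6$ edges, at most six of which have a sufficiently large gain $D$ and the rest gain one, for which (i) and (ii) hold with constants depending on $p^*$ and $D$.
\end{theorem}

\begin{IEEEproof}
Take $S=\{p_1^*,\ldots,p_n^*\}$, $m=1$, and $\ell=n$, with $A_a$ the agent at $s_a$. Join each pair of corners by $D$ parallel edges, omit the short edges, and attach the other agents as before. The number of distinct edges is $\binom k2+3(n-k)=3n-6$. For one-point clusters, (\ref{E1}) is an equality and $N_2^\circ=N_4^\circ=Y=0$. Steps 1--4 therefore apply unchanged.
\end{IEEEproof}

\begin{remark}
Under (\ref{law}), the set $\|z\|^2\leq\delta n$ is invariant, and (ii) gives $\|z(t)\|\leq\|z(0)\|e^{-2k_a\lambda t}$ on it. The first bound in (\ref{upper}) holds for every $e$. In Theorem \ref{thm:main}, this set therefore contains all states in which each agent is displaced by a small distance independent of $n$. It also contains those in which a small fixed fraction of the agents, core members included, is moved anywhere in a given bounded region.
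\end{remark}

\begin{remark}
Collinear formations cannot satisfy (ii), because a transverse displacement changes $z$ only to second order. Generic minimally rigid frameworks cannot satisfy (i), by \cite{Hendrickson}. We have not tried to optimize the degree bound, which is very large, and $\eta$ is obtained by compactness.
\end{remark}

\section{Flocking Control}

From now on, $G$ is a graph from Theorem \ref{thm:main} or \ref{thm:gains}. The next lemma accounts for the heading transients and for the singularity of (\ref{inputs}) at $u_i=0$. Its convergence argument follows \cite{HT}.

\begin{lemma}\label{lem:flow}
Let $\mathcal A=V$, or let $\mathcal A=V\setminus\{n\}$ with $x_n\equiv0$. For $i\in\mathcal A$, consider
\begin{equation}\label{flow}
\dot x_i=B(\tilde\theta_i(t))u_i-y(t),\qquad u_i=-k_ag_i(x)+w_i(t).
\end{equation}
Suppose that the given signals $\tilde\theta_i,w_i,y$ are bounded and locally Lipschitz, and that $\tilde\theta_i$ and $w_i-y$ are $O(e^{-ct})$ for some $c>0$. Then, for almost every $x(0)$, the solution exists for all $t\geq0$, no $u_i$ ever vanishes, and $x(t)$ converges to a point of $\Iso(F^*)$.
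\end{lemma}

\begin{IEEEproof}
Let $N=2|\mathcal A|$ and $g=[g_i]_{i\in\mathcal A}$. Constants may now depend on the graph, the signals, and the solution.

We first show that every solution converges. By (\ref{B}) and $\|g\|\leq C(1+\Phi)$, both $\dot\Phi$ and $\|\dot x\|$ are at most $C(1+\Phi)$, so solutions exist for all time. Also, $\|\dot x+k_ag\|\leq Ce^{-ct}(1+\|g\|)$. For large $t$ this gives
\begin{equation}\label{descent}
\dot\Phi\leq-\tfrac12k_a\|g\|^2+Ce^{-2ct}.
\end{equation}
Hence $\Phi$ has a limit $\Phi_\infty$, and the relative positions are bounded because $G$ is connected.

Put $H=\Phi-\Phi_\infty+C'e^{-2ct}$ and $\Gamma=\|g\|+e^{-ct}$. For large $C'$ and $t$, we have $\dot H\leq-\Gamma^2/C$, so $H>0$. Theorem \ref{thm:loj} and translation invariance give $H^\vartheta\leq C\Gamma$. It follows that $\frac d{dt}H^{1-\vartheta}\leq-\Gamma/C$. Thus $\Gamma$ and $\|\dot x\|$ are integrable, and $x$ converges to a zero of $g$. Since $\sum_{i\in V}g_i=0$, the limit is a critical point of $\Phi$.

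Next, let $x^\circ$ be a critical point outside $\Iso(F^*)$. By (i) and translation invariance, the symmetric Jacobian $J$ of $-k_ag$ at $x^\circ$ has a positive eigenvalue. Split vectors as $\xi=\xi_++\xi_-$ along the positive and nonpositive eigenspaces of $J$, and let $\mu$ be its least positive eigenvalue. On a small open ball around $x^\circ$ and for large $t$, the Jacobian of (\ref{flow}) is within $\mu/4$ of $J$.

Let $\xi$ be the difference of two solutions that remain in this ball from a large time $t_1$ onward, and put $Q=\|\xi_+\|^2-\|\xi_-\|^2$. Whenever $Q>0$,
\[
\dot Q\geq2\mu\|\xi_+\|^2-\tfrac\mu2\|\xi\|^2\geq\mu Q .
\]
Boundedness forces $Q(t_1)\leq0$. The values $x(t_1)$ of all such solutions therefore lie on a Lipschitz graph of dimension less than $N$. The flow is a diffeomorphism onto its image, so their initial values form a null set. Countably many balls and integer times $t_1$ account for all solutions with a limit outside $\Iso(F^*)$.

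Finally, consider $\mathcal Z_i=\{(t,x):u_i=0\}$. Agent $i$ has two neighbors $j,j'\in\mathcal A$. The map $q\mapsto(\|q\|^2-d_{ij}^2)q$ is a local diffeomorphism off the circles $\|q\|^2=d_{ij}^2$ and $\|q\|^2=d_{ij}^2/3$. Near a point of $\mathcal Z_i$ where $x_{ij}$ is off these circles, $u_i=0$ determines $x_j$ as a Lipschitz function of $t$ and the other coordinates. The same applies to $j'$. At the remaining points, both $x_{ij}$ and $x_{ij'}$ lie on circles, so $x$ lies in a fixed submanifold of codimension two.

Thus $\mathcal Z_i$ is covered by countably many Lipschitz images of subsets of $\R^{N-1}$. The backward flow $(t,x)\mapsto x(0)$ is locally Lipschitz on its domain. The initial values that reach $\mathcal Z_i$ therefore form a null set in $\R^N$.
\end{IEEEproof}

With $\tilde\theta_i=0$ and $w_i=y=0$, the lemma shows that the gradient law (\ref{law}) converges to $\Iso(F^*)$ from almost every initial condition. For unicycles, we obtain the following.

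\begin{theorem}\label{thm:flock}
Consider the flocking controller of \cite{KLQ}, namely (\ref{inputs}) with
\[
u_i=-k_ag_i(p)+\hat v_i,
\]
where $\hat v_i$ is generated by (\ref{obs}) with $r=v_0$, $\alpha>\gamma_0$, and $b$ the indicator of $V_0$.\footnote{The term in $b_i$ is printed with a minus sign in the flocking observer of the arXiv version of \cite{KLQ}. We use the sign that appears in its stability analysis.} For every $\hat v(0)$ and almost every $(p(0),\theta(0))$, the closed loop is well defined for all $t\geq0$ and (\ref{obj}) holds. Both errors in (\ref{obj}) are $O(e^{-\varrho t})$ for every $\varrho<\min\{k_a\lambda,c_1,\ldots,c_n\}$.
\end{theorem}

\begin{IEEEproof}
The observer does not depend on $p$ or $\theta$, and $\hat v_i=v_0$ after a finite time by Lemma \ref{lem:obs}. For almost every $p(0)$, all $u_i(0)$ are nonzero and $\theta(0)\mapsto\tilde\theta(0)$ is a translation of the torus. By Fubini's theorem, it suffices to fix $\tilde\theta(0)$ and consider almost every $p(0)$.

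In the coordinates $x_i=p_i-\int_0^tv_0$, (\ref{reduced}) becomes (\ref{flow}) with $\mathcal A=V$, $w_i=\hat v_i$, $y=v_0$, and $c=\min_ic_i$. Lemma \ref{lem:flow} gives well-posedness and convergence to $\Iso(F^*)$. Eventually $\|z\|^2\leq\delta n$, and then (ii) and (\ref{descent}) yield
\[
\dot\Phi\leq-2k_a\lambda\Phi+Ce^{-2ct}.
\]
So $\|z\|=O(e^{-\varrho t})$. The distance to $\Iso(F^*)$ is bounded through (ii), and $\dot p_i-v_0=\dot x_i=O(\|z\|+e^{-ct})$.
\end{IEEEproof}

\begin{remark}
The exceptional set for (\ref{law}) is not empty, since collinear states remain collinear. We give no uniform bound on the time needed to enter the set $\|z\|^2\leq\delta n$, so the constant in $O(e^{-\varrho t})$ depends on the initial state. As in \cite{KLQ}, the turning rate is unconstrained, and it can be large when $u_i$ is small.
\end{remark}

\section{Target Interception Control}

The interception controller of \cite{KLQ} consists of (\ref{inputs}) with
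\begin{equation}\label{uT}
u_i=\begin{cases}-k_ag_i(p)+k_T\hat e_i+\hat v_i,&i<n,\\ k_Te_T+v_T,&i=n,\end{cases}
\end{equation}
where $k_T>0$. The estimates $\hat v_i$ and $\hat e_i$ are generated by (\ref{obs}) with $(r,\alpha)=(v_T,\alpha_1)$ and $(e_T,\alpha_2)$, respectively, and with $b_i=1$ only for $i=n$.

\begin{theorem}\label{thm:target}
Let $r_0>0$, $\alpha_1>\gamma_T$, and
\[
\alpha_2>\bar v+k_T(r_0+\pi\bar v/c_n).
\]
For all initial estimates and almost every $(p(0),\theta(0))$ with $\|e_T(0)\|\leq r_0$, the closed loop under (\ref{uT}) is well defined for all $t\geq0$. Moreover, $e_T\to0$, $\dist(p,\Iso(F^*))\to0$, and (\ref{objT}) holds.
\end{theorem}

\begin{IEEEproof}
As in the preceding proof, fix $\tilde\theta(0)$. Writing $B_n=B(\tilde\theta_n)$, the leader's error obeys
\begin{equation}\label{eT}
\dot e_T=-k_TB_ne_T+(I_2-B_n)v_T .
\end{equation}
By (\ref{B}), $\|e_T\|$ grows at a rate of at most $\pi\bar ve^{-c_nt}$. Hence $\|e_T\|\leq r_0+\pi\bar v/c_n$ and $\sup_t\|\dot e_T\|<\alpha_2$. Since $B_n\to I_2$ exponentially, (\ref{eT}) also gives $e_T\to0$.

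The command $u_n$ vanishes only on the curve $(t,-v_T(t)/k_T)$ in $(t,e_T)$-space. The backward flow of (\ref{eT}) maps this curve to a null subset of the plane. Fix $e_T(0)$ outside that subset.

By Lemma \ref{lem:obs}, $w_i=k_T\hat e_i+\hat v_i$ equals $u_n$ after a finite time. These signals do not depend on the followers' positions. Thus $x_i=p_i-p_n$ satisfies (\ref{flow}) with $\mathcal A=V\setminus\{n\}$ and $y=B_nu_n$, and $w_i-y$ decays exponentially. By Lemma \ref{lem:flow}, for almost all initial positions of the followers, no $u_i$ vanishes and $x$ converges to a point of $\Iso(F^*)$. In that limit, the origin is interior to the convex hull of the followers. Since $e_T\to0$, (\ref{objT}) follows. Fubini's theorem completes the proof.
\end{IEEEproof}

\section{Conclusion}

We showed that the local character of the planar gradient law can be removed through the sensing graph. For large teams spread over a fixed noncollinear shape, a bounded number of neighbors per agent gives almost global convergence with equal gains. The same graph gives exponential convergence on a region whose size per agent, like the rate, does not shrink as the team grows. For arbitrary noncollinear formations, $3n-6$ edges with two gain values give almost global convergence. The unicycle controllers of \cite{KLQ} inherit this property, subject to the observer gain conditions above. It remains open how small the degree can be, whether the long edges can be avoided, and whether every three-dimensional shape admits such a graph.

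\end{document}
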